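# A Grid-Free Proof of Catoni's PAC-Bayes Bound for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Catoni's variance-sensitive PAC-Bayes inequality for i.i.d. samples and 0–1 losses (Proposition 20.4 of *PAC-Bayes Bounds for Supervised Classification*, 2015). One Gaussian integral replaces the grid of inverse temperatures and the union bound over it. The proof covers every sample size, confidence level and value of the free parameter, with constants at least as good as the original ones. For completeness, we also derive Catoni's hinge-loss margin bounds for linear classifiers in $\mathbb R^d$, by essentially the original argument.

## 1 A PAC-Bayes Bound for 0–1 Losses

Let $W_1,\dots,W_n$ be independent with common law $\mathbb P$ on a measurable space $\mathcal W$, and let $\overline{\mathbb P}$ be their empirical measure. Fix a measurable loss $L:\mathcal W\times\Theta\to\{0,1\}$, a prior probability measure $\pi$ on $\Theta$, and $\epsilon\in(0,1)$. A measure in place of an argument denotes integration, so that $L(\mathbb P,\rho)=\iint L\,\mathrm d\mathbb P\,\mathrm d\rho$. We write $\mathcal K$ for the Kullback–Leibler divergence and put

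$$\overline v(p)=\begin{cases}p(1-p),&0\le p\le 1/2,\\ 1/4,&1/2\le p\le 1.\end{cases}$$

This function is nondecreasing and concave, with derivative $(1-2p)_+$. Given a parameter $m\ge1$ and a probability measure $\rho$ on $\Theta$, let

$$p=L(\mathbb P,\rho),\qquad q=L(\overline{\mathbb P},\rho),\qquad \delta=\frac{\mathcal K(\rho,\pi)+\log[(m+1)/\epsilon]}{n},\qquad t=\frac14\log\frac{n}{8\log[(m+1)/\epsilon]}.$$

Building on [1, 11], Catoni [2, Proposition 20.4] proved that for any positive integer $m$, with probability at least $1-\epsilon$, every $\rho$ satisfies

$$p-q\le\max\Big\{\sqrt{2\delta\,\overline v(q)}\,\cosh(t/m)+2\delta(1-q)\cosh(t/m)^2,\ \ 2\delta\Big\}.\tag{1}$$

We call this the main theorem of [2]. Its proof, the simplest one we know of in the literature, takes a union bound over $m+1$ values of an inverse temperature $\lambda$. It then locates the optimal $\lambda$ relative to this grid, treating separately an optimum beyond the grid and the cases $q\le1/2$ and $q\ge1/2$. The proof below uses a single exponential moment and never optimizes over $\lambda$. It also shows that the term $2\delta$ in the maximum can be dropped.

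Integrating over $\lambda$ is the classical method of mixtures [3, 10]. Kuzborskij and Szepesvári [6] used Gaussian mixtures in place of grids in PAC-Bayes bounds, with other variance terms and constants. In online learning, truncated Gaussian priors on the learning rate appear in [5], and Orabona [9] removes an iterated logarithm by means of a narrow Gaussian. What we add is a particular mixture that yields the constants of (1): a half-Gaussian whose width depends on the risk of $\theta$, and whose origin is the lower end of Catoni's grid.

### 1.1 An Exponential Moment for Bernoulli Sums

For $a\ge0$ and $m\ge1$, put

$$s=1-\frac1{4m^2},\qquad F(u,v)=au-\frac{a^2v}{2}+\frac{s\,(u-av)_+^2}{2v},$$

with the convention $0/0=0$. This function is a small perturbation of $u^2/(2v)$, since

$$2vF(u,v)=u^2-\frac{(u-av)^2}{4m^2}\qquad\text{when } u\ge av>0 \text{, or } a=0\le u.\tag{2}$$

**Proposition 1** *Let $S$ be binomial with parameters $n$ and $r$, and put $u=r-S/n$ and $v=\overline v(r)$. Then*

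$$\mathbb E\exp[nF(u,v)]\le m+1.$$

*Proof* If $r=0$, then $F(u,v)=0$, so assume $r>0$. The function $\lambda\mapsto\lambda r+\log(1-r+re^{-\lambda})$ and its derivative vanish at $0$. Its second derivative is $r_\lambda(1-r_\lambda)$, where $r_\lambda=re^{-\lambda}/(1-r+re^{-\lambda})$. For $\lambda\ge0$ we have $r_\lambda\le r$, so this second derivative is at most $v$. Hence

$$\mathbb E\exp\big[n(\lambda u-\lambda^2v/2)\big]\le1,\qquad\lambda\ge0.\tag{3}$$

Let $G$ be an independent standard Gaussian variable. For any real $x$,

$$e^{x_+^2/2}\le1+\mathbb E_G\big[e^{Gx}\,\mathbb 1(G>0)\big].$$

Indeed, for $x\ge0$ the left-hand side is $\mathbb E_G\,e^{Gx}$, and for $x<0$ it is $1$. Take $x=\sqrt{sn/v}\,(u-av)$ and multiply by $e^{n(au-a^2v/2)}$. With $\lambda=a+G\sqrt{s/(nv)}$, this gives

$$e^{nF(u,v)}\le e^{n(au-a^2v/2)}+\mathbb E_G\Big[e^{n(\lambda u-\lambda^2v/2)}\,e^{sG^2/2}\,\mathbb 1(G>0)\Big].$$

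Integrating with respect to $S$ and applying (3) to both terms, we get

$$\mathbb E\,e^{nF(u,v)}\le1+\mathbb E_G\big[e^{sG^2/2}\,\mathbb 1(G>0)\big]=1+\frac1{2\sqrt{1-s}}=1+m.\qquad\square$$

### 1.2 Uniformity in the Posterior

We first recall the standard change of measure (see for instance [1, 4]).

**Proposition 2** *Let $h(\theta)$ be a bounded measurable function of $\theta$ and of the sample, such that $\mathbb E\,e^{h(\theta)}\le C$ for each $\theta$. With probability at least $1-\epsilon$, every $\rho$ satisfies*

$$\int h\,\mathrm d\rho\le\mathcal K(\rho,\pi)+\log(C/\epsilon).$$

*Proof* By the Fubini theorem and Markov's inequality, $Z=\int e^h\,\mathrm d\pi$ is at most $C/\epsilon$ with probability at least $1-\epsilon$. Moreover,

$$\mathcal K(\rho,\pi)-\int h\,\mathrm d\rho+\log Z=\mathcal K(\rho,Z^{-1}e^h\pi)\ge0.\qquad\square$$

The next proposition contains (1), which is trivial when $\mathcal K(\rho,\pi)=\infty$.

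**Proposition 3** *For any real number $m\ge1$, put*

$$a=\min\{1,e^{-2t}\},\qquad c=\Big[1-\Big(\frac{1-a}{2m}\Big)^2\Big]^{-1/2}.$$

*Then $c\le\cosh(t/m)$. With probability at least $1-\epsilon$, every $\rho$ with $\mathcal K(\rho,\pi)<\infty$ satisfies*

$$p-q\le c\sqrt{2\delta\,\overline v(q)}+2c^2\delta(1-q).\tag{4}$$

*Proof* Since $a=e^{-2t_+}$ and $\tanh$ is concave on $\mathbb R_+$,

$$\frac{1-a}{2m}\le\frac1m\cdot\frac{1-a}{1+a}=\frac{\tanh(t_+)}m\le\tanh(t_+/m).$$

As $\cosh^{-2}=1-\tanh^2$, this proves $c\le\cosh(t/m)$.

Put $u_\theta=L(\mathbb P,\theta)-L(\overline{\mathbb P},\theta)$ and $v_\theta=\overline v[L(\mathbb P,\theta)]$. The function $F(u_\theta,v_\theta)$ is bounded, because $(u_\theta)_+^2\le L(\mathbb P,\theta)^2\le4v_\theta$. By Propositions 1 and 2, with probability at least $1-\epsilon$, every $\rho$ satisfies

$$\int F(u_\theta,v_\theta)\,\mathrm d\rho(\theta)\le\delta.$$

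The rest of the proof is deterministic. We may assume that $u=p-q$ is positive. Let $V=\max\{u,\overline v(p)\}$. By concavity, $\int v_\theta\,\mathrm d\rho\le V$, so the Cauchy–Schwarz inequality gives

$$(u-aV)_+^2\le\Big(\int(u_\theta-av_\theta)_+\,\mathrm d\rho\Big)^2\le V\int\frac{(u_\theta-av_\theta)_+^2}{v_\theta}\,\mathrm d\rho.$$

Therefore $F(u,V)\le\int F(u_\theta,v_\theta)\,\mathrm d\rho\le\delta$. We deduce that

$$u^2\le2c^2\delta V.\tag{5}$$

Indeed, if $u\ge aV$, then $0\le u-aV\le(1-a)u$, and (2) gives $u^2/c^2\le2VF(u,V)\le2\delta V$. If $u<aV$, then $V=\overline v(p)\le1/4$. Since $a^2\le e^{-4t}\le8\delta$, in this case $u^2\le a^2V^2\le2\delta V$.

Finally,

$$V\le\overline v(q)+(1-q)u.$$

For $\overline v(p)$, this holds because $\overline v$ is concave with slope at most $1-q$ at $q$. For $u$, it holds because $qu\le q(1-q)\le\overline v(q)$. Thus (5) gives $u^2\le A+Bu$ with $A=2c^2\delta\,\overline v(q)$ and $B=2c^2\delta(1-q)$. Hence $u\le\sqrt A+B$, which is (4). $\square$

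Unlike $\cosh(t/m)$, the constant $c$ stays bounded as $n$ grows with $m$ and $\epsilon$ fixed. For instance, $m=1$ gives $c^2\le4/3$ with the confidence term $\log(2/\epsilon)$. Another choice of $m$ gives the final inequality of [2, Proposition 20.4].

**Corollary 1** *Assume that $n\ge5$, and take $m=\log(n)^2-1$, so that $n\delta=\mathcal K(\rho,\pi)+\log[\log(n)^2/\epsilon]$. With probability at least $1-\epsilon$, every $\rho$ with $\mathcal K(\rho,\pi)<\infty$ satisfies*

$$p-q\le\sqrt{2\delta\,\overline v(q)}\,\cosh\big[\log(n)^{-1}\big]+2\delta\cosh\big[\log(n)^{-1}\big]^2.\tag{6}$$

*Proof* Put $\ell=\log n\ge3/2$. Then $m\ge1$ and $2m=2(\ell-1)(\ell+1)\ge\ell+1$. The inequality $e^{2y}\ge1+2y$ gives $\tanh y\ge y/(1+y)$ for $y\ge0$. Hence $1/(2m)\le\tanh(1/\ell)$, so that $c\le\cosh(1/\ell)$ in (4). $\square$

*Remark* In [2], inequality (6) is reached by bounding the right-hand side of (1), at $m=\lfloor\ell^2\rfloor-1$, by that of (6). This comparison is valid when $t\ge0$, since $m+1\le\ell^2\le4m$ and $t\le\ell/4$ give $t/m\le1/\ell$. It fails for fixed $n$ and small enough $\epsilon$, because $\cosh(t/m)\to\infty$ as $\epsilon\to0$. Corollary 1 does not use it and holds for every $\epsilon\in(0,1)$.

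## 2 Margin Bounds for Support Vector Machines

The hinge-loss bounds of [2] need only Proposition 2. The argument in this section is that of [2], which follows [7, 8], apart from a shorter verification of (7).

Let $w=(x,y)\in\mathbb R^d\times\{-1,+1\}$, $\Theta=\mathbb R^d$ and $R>0$. Define

$$L(w,\theta)=\mathbb 1\big[y\langle\theta,x\rangle\le0\big],\qquad M(w,\theta)=\mathbb 1\big[y\langle\theta,x\rangle\le\|x\|\big],\qquad H(w,\theta)=\Big(2-\frac{y\langle\theta,x\rangle}{\max\{R,\|x\|\}}\Big)_+.$$

Write $\varphi(z)$ for the probability that a standard Gaussian variable exceeds $z$. For $\lambda>0$, the function $\Phi_\lambda(r)=-\lambda^{-1}\log(1-r+re^{-\lambda})$ is convex and increasing, with inverse $\Phi_\lambda^{-1}(z)=(1-e^{-\lambda z})/(1-e^{-\lambda})$.

**Proposition 4** *Let $\Lambda$ and $\Xi$ be finite nonempty subsets of $(0,\infty)$. With probability at least $1-\epsilon$, for all $\theta\in\mathbb R^d$, $\lambda\in\Lambda$ and $\beta\in\Xi$,*

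$$L(\mathbb P,\theta)\le\frac1{1-\varphi(\sqrt\beta)}\,\Phi_\lambda^{-1}\Big[H(\overline{\mathbb P},\theta)+\varphi(\sqrt\beta)+\frac{\beta\|\theta\|^2/2+\log(|\Lambda||\Xi|/\epsilon)}{n\lambda}\Big].$$

*Proof* Fix $\lambda$ and $\beta$, and let $\pi_\theta$ be the Gaussian law with mean $\theta$ and covariance $\beta^{-1}\mathrm{Id}$. We claim that

$$\big[1-\varphi(\sqrt\beta)\big]L(w,\theta)\le M(w,\pi_\theta)\le H(w,\theta)+\varphi(\sqrt\beta).\tag{7}$$

This is clear for $x=0$. Otherwise put $z=y\langle\theta,x\rangle/\|x\|$, so that $M(w,\pi_\theta)=\Pr(\xi\ge z-1)$, where $\xi$ is centered Gaussian with variance $1/\beta$. The first inequality follows, since $L(w,\theta)=1$ means $z\le0$.

For the second, it suffices to show that $\Pr(z-1\le\xi<1)\le H(w,\theta)$. If $z\le1$, then $H(w,\theta)\ge1$. If $z>1$, the probability is at most $(2-z)_+\le H(w,\theta)$, because the density of $\xi$ decreases on $[0,1]$. This proves (7).

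The function $h(\theta)=n\lambda\{\Phi_\lambda[M(\mathbb P,\theta)]-M(\overline{\mathbb P},\theta)\}$ satisfies $\mathbb E\,e^{h(\theta)}=1$. Apply Proposition 2 with prior $\pi_0$ at level $\epsilon/(|\Lambda||\Xi|)$, and take a union bound over $(\lambda,\beta)$. Since $\mathcal K(\pi_\theta,\pi_0)=\beta\|\theta\|^2/2$ and $\Phi_\lambda$ is convex, with probability at least $1-\epsilon$, for all $\theta$, $\lambda$ and $\beta$,

$$\Phi_\lambda\big[M(\mathbb P,\pi_\theta)\big]\le M(\overline{\mathbb P},\pi_\theta)+\frac{\beta\|\theta\|^2/2+\log(|\Lambda||\Xi|/\epsilon)}{n\lambda}.$$

Combining this with (7) ends the proof. $\square$

When $\Xi$ has one element, this is Proposition 20.7 of [2]. The two parts of the next statement are Proposition 20.8 and Corollary 20.1 of [2].

**Corollary 2** *Let $\Lambda$ and $\Xi$ be as above, and assume that $\|x\|\le R$ almost surely. With probability at least $1-\epsilon$, for all $\theta\in\mathbb R^d$, $\lambda\in\Lambda$ and $\beta\in\Xi$,*

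$$L(\mathbb P,\theta)\le\frac1{1-\varphi(\sqrt\beta)}\,\Phi_\lambda^{-1}\Big[2\int\big(1-y\langle\theta,x\rangle\big)_+\,\mathrm d\overline{\mathbb P}+\varphi(\sqrt\beta)+\frac{2\beta R^2\|\theta\|^2+\log(|\Lambda||\Xi|/\epsilon)}{n\lambda}\Big].$$

*Assume instead that $\|x-x_0\|\le R$ almost surely, for some fixed $x_0$. Then the same statement holds with $\langle\theta,x\rangle-\gamma$ in place of $\langle\theta,x\rangle$ in both losses and $4R^2$ in place of $R^2$, simultaneously for all $\gamma$ between $\min_i\langle\theta,X_i\rangle$ and $\max_i\langle\theta,X_i\rangle$, where $W_i=(X_i,Y_i)$.*

*Proof* For the first part, apply Proposition 4 to $2R\theta$, which has the same classification error as $\theta$.

For the second, apply the first part in $\mathbb R^{d+1}$ to $x'=(x-x_0,R)$ and $\theta'=\big(\theta,(\langle\theta,x_0\rangle-\gamma)/R\big)$. We have $\langle\theta',x'\rangle=\langle\theta,x\rangle-\gamma$ and $\|x'\|^2\le2R^2$. The restriction on $\gamma$ gives $|\langle\theta,x_0\rangle-\gamma|\le R\|\theta\|$ almost surely, so that $\|\theta'\|^2\le2\|\theta\|^2$. $\square$
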